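# Spectral Clustering in Nearly-Linear Time via Polylogarithmically Many Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of clustering the rows of a matrix $A\in\mathbb R^{n\times d}$ that is close in operator norm to a matrix $C$ with $k$ distinct rows. The standard method, $k$-PCA followed by $k$-means, finds $k$ clusters whose matrix of means $\hat C$ satisfies $\|\hat C-C\|_F^2=O(k)\|A-C\|^2$. It multiplies $A$ by at least $k$ vectors.

We give a randomized algorithm with the same guarantee that uses $\operatorname{polylog}(nd)$ matrix-vector products and $(n+d)\operatorname{polylog}(nd)$ further operations on real numbers. It therefore runs in time nearly linear in the sparse input size. It needs no assumption on $k$, the spectrum, the cluster sizes or the separation. It also tolerates $m$ arbitrary rows, at the price of leaving $m\operatorname{polylog}(nd)$ rows unlabeled. As applications, we approximately recover the clusters of well-separated balanced block models and uniform bounded-covariance mixtures in nearly-linear time, for any number of clusters.

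The main idea is to use a rough clustering, found by one-dimensional cuts, as a preconditioner for singular value thresholding.

## 1 Introduction

We show that the basic guarantee of spectral clustering can be obtained at a cost that does not grow with the number of clusters. We first recall this guarantee and what is known about its cost.

**Spectral clustering.** Let $\mathcal C_k$ be the set of $n\times d$ matrices with at most $k$ distinct rows, and write $\|\cdot\|$ for the operator norm. Mixture models [VW04, AM05] and planted partitions [McS01, LR15] both produce a matrix $A$ for which $\|A-C\|$ is small for some $C\in\mathcal C_k$. Kumar and Kannan [KK10] took this as a deterministic model of clustering.

The standard algorithm projects the rows onto the top $k$ singular vectors and then approximates $k$-means within a constant factor. Its output $\hat C\in\mathcal C_k$ satisfies [KK10, AS12]
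$$\|\hat C-C\|_F^2\le O(k)\,\|A-C\|^2\qquad\text{for every }C\in\mathcal C_k.\tag{1}$$
Without the projection the bound would be $O(\|A-C\|_F^2)$, which is larger by a factor of about $\min(n,d)/k$ for isotropic noise.

**The cost of $k$-PCA.** Block Krylov methods approximate the projection with about $k$ products of the form $Ax$ or $A^\top y$, up to logarithmic factors [MM15]. Even recovering a matrix of rank exactly $k$ takes $k$ products [HT22].

Diakonikolas, Kane, Kongsgaard, Li and Tian [DKK+22] asked whether clustering has to pay this factor. They showed that it does not for $n=\Omega(dk)$ samples from a uniform mixture with covariances at most $I$ and mean separation $\Omega(\sqrt k\log k)$. Their result does not give (1), and so does not extend to the other settings in which (1) is used.

**Question 1.** *Can (1) be achieved for every matrix and every $k$ in nearly-linear time? Do polylogarithmically many products suffice?*

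### 1.1 Our results

The answer to both parts is yes. Let $\delta\in(0,\frac12)$ be the failure probability and $\ell=\lceil\log_2(2nd/\delta)\rceil$. The notation $\tilde O$ hides a fixed power of $\ell$, while $O$ hides only absolute constants. We count unit-cost operations on real numbers, including rounding and sampling.

**Theorem 1.** *Given $k\le n$ and access to $A\in\mathbb R^{n\times d}$ through products, a randomized algorithm uses $\tilde O(1)$ products and $\tilde O(n+d)$ further time, and partitions the rows into at most $k$ parts. With probability $1-\delta$, the matrix $\hat C$ that replaces each row by the mean of its part satisfies (1).*

For an explicit matrix the total time is $\tilde O(\operatorname{nnz}(A)+n+d)$. For a stream of entries the algorithm takes $\tilde O(1)$ passes and stores $\tilde O(n+d)$ numbers. The factor $k$ in (1) is optimal, as $A=0$ and $C=\pm I_k$ show. Theorem 1 is the case $m=0$ of a robust statement.

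**Theorem 2** (see Theorem 3). *Given also an integer $m\ge0$, the algorithm discards $\tilde O(m)$ rows and partitions the set $U$ of remaining rows into at most $k$ parts, at the same cost. With probability $1-\delta$, for every $C\in\mathcal C_k$ and every set $S$ of at least $n-m$ rows,*
$$\|(\hat C-C)_{U\cap S}\|_F^2\le O(k)\,\|(A-C)_S\|^2 .$$

Section 6 gives two applications.

- **Mixtures.** For uniform mixtures with covariances at most $I$ and separation $c\sqrt k$, where $c$ is a large constant, we label 99% of the points in time $\tilde O(nd)$ from $n=\tilde O(d+k)$ samples. The algorithm of [DKK+22] uses $\Theta(dk)$ samples, separation $\Omega(\sqrt k\log k)$ and time $n^{1+\epsilon}\max(d,k)$.
- **Block models.** For balanced block models with an arbitrary probability matrix and at least logarithmic degree, we obtain the error bound implied by (1) in time nearly linear in the size of the graph.

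The power of $\ell$ in our bounds is large, and we have not optimized it. We do not address exact recovery or a majority of outliers.

### 1.2 Technical overview

#### 1.2.1 Prior approaches and their limitations

**Polynomial filters.** One can imitate the projection by applying a polynomial in $A^\top A$ to a few random vectors [FMMS16, TPGV16, Mac23]. The polynomial must suppress singular values at the noise level $\sigma=\|A-C\|$ and keep those up to $\|A\|$. Its degree therefore grows polynomially with $\|A\|/\sigma$, which is unbounded.

**Multifilters.** The algorithm of [DKK+22] treats one cluster as inliers and all others as outliers. For balanced clusters, it matches spectral methods when the noise on each cluster has norm about $\sigma/\sqrt k$. In a square random matrix a single row already has norm about $\sigma$, so the method loses a factor $\sqrt k$ in separation. It also computes separate directions for each of its $\Omega(k)$ candidate sets.

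#### 1.2.2 Our techniques

**Clustering as a preconditioner.** We cut space by randomly shifted parallel hyperplanes. Their normals come from a high power of the within-cell scatter, summed over all cells, so one product serves every cell. The potential argument of [DKK+22] bounds the final scatter, and the random shifts keep most rows with their centers. From such grids we build $P\in\mathcal C_{3k}$ with $\|A-P\|=\tilde O(\sigma)$.

**Removing the logarithms.** A polynomial of degree $\tilde O(1)$ can now threshold the singular values of $A-P$ at $O(\sigma)$. Adding $P$ back gives an implicit matrix $Z$ with $\|Z-C\|_F^2=O(k\sigma^2)$. The logarithmic loss in $P$ thus affects only the running time. Outliers may create many large singular values, and we remove these first by a filter with a log-determinant potential.

**Rounding to $k$ clusters.** General constant-factor algorithms for Euclidean $k$-means take time $n^{1+\epsilon}$ [DS24]. Our instance has more structure. Within a grid cell, the nearby landmarks of a point appear as heavy coordinates of its vector of inner products. Sparse recovery finds them for all points at once, which reduces the problem to $k$-means on a sparse graph.

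### 1.3 Related work

Nearly-linear spectral algorithms for graphs [PSZ17, Mac23] assume a gap between an eigenvalue and the $k$-way expansion. Sketches for $k$-means [CEM+15] preserve the cost up to $1+\epsilon$, which gives (1) only when $\epsilon$ is about $k\|A-C\|^2/\|A-C\|_F^2$. Regression with $k$ large singular values can be solved in time $\tilde O(\operatorname{nnz}(A)+d^2+k^\omega)$ [DS25]. This can speed up spectral filters, but it is not nearly linear for sparse square matrices or for large $k$. Polynomial-time clustering of bounded-covariance mixtures at optimal separation is due to [DKLP23].

We borrow several tools. The potential in Section 3 is from [DKK+22], and randomly shifted slabs are standard in hashing [DIIM04]. Filtering in order to control the $k$th eigenvalue appears in [DKK+21]. Recovering the large entries of a matrix product by sketching is due to Pagh [Pag13]. Section 5.2 presents a known algorithm [MP03, Tho05, DS24], with a proof for completeness.

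### 1.4 Organization

Section 2 collects notation and tools, and Section 3 analyzes the grid. Section 4 constructs $Z$. Section 5 rounds it and proves the main theorem. Section 6 contains the applications.

## 2 Preliminaries

### 2.1 Notation

**Matrices.** The rows of $A$ are $a_i$, and likewise for other matrices. The restriction of $X$ to a set $U$ of rows is $X_U$, and $x^{\otimes2}=xx^\top$.

Let $\|X\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $X$. This norm is at most $\min(\sqrt k\|X\|,\|X\|_F)$, and it does not increase when we delete rows or apply an orthogonal projection. If $\operatorname{rank}X\le2k$, then $\|X\|_F\le\sqrt2\|X\|_{(k)}$.

A partition of the rows defines an orthogonal projection $\Pi$ that averages within parts. If $X'$ is constant on parts, then
$$(I-\Pi)X=(I-\Pi)(X-X').\tag{2}$$

**Cost and probability.** A routine is *fast* if it uses $\tilde O(1)$ products with $A$ or $A^\top$ and $\tilde O(n+d)$ further time. A matrix with $O(n)$ rows is *accessible* if applying it or its transpose is fast.

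*With high probability* (w.h.p.) means with failure probability $2^{-c\ell}$, for a constant $c$ as large as we wish. We take union bounds over $2^{O(\ell)}$ such events without comment.

**Model.** Until Section 5.3 we work under the following assumption. Rows in $S$ are *inliers*, and $c_i$ is the *center* of row $i$.

**Assumption 1.** *There are $S\subseteq[n]$ with $|S|\ge n-m$ and $C\in\mathcal C_k$ such that $\|(A-C)_S\|\le1$.*

### 2.2 Technical tools

A *sketch* is a fresh matrix $G\in\mathbb R^{d\times q}$ with independent $N(0,1/q)$ entries, where $q=\Theta(\ell)$.

**Fact 1** (Johnson–Lindenstrauss). *For fixed $y$, w.h.p. $\frac12\|y\|^2\le\|G^\top y\|^2\le2\|y\|^2$.*

**Fact 2** ([JLT20, Lemma 7]). *If $0\preceq M'\preceq M$ and $p\in\mathbb N$, then $\operatorname{Tr}(M'^{\,p+1})\le\operatorname{Tr}(M^pM')$.*

**Fact 3** (Eckart–Young). *If $X$ is within Frobenius distance $\gamma$ of a matrix of rank at most $r$, then $\|X\|_F^2\le r\|X\|^2+\gamma^2$.*

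**Fact 4.** *Let $R=\tilde O(1)$, $a\ge1$ and $(1+1/\ell)a\le b\le R^2$. There are explicit polynomials $\phi,\psi$ of degree $\tilde O(1)$ such that:*

- *on $[0,R^2]$, $0\le\phi\le1$ and $x\psi(x)^2\le1$;*
- *on $[0,a]$, $\phi\le1/(nR)$ and $\psi^2\le1/d$;*
- *on $[b,R^2]$, $\phi\ge1-1/R$ and $x\psi(x)^2\ge1/2$.*

*Proof.* Let $\phi(x)=\Pr[\operatorname{Bin}(\nu,x/R^2)\ge\nu(a+b)/(2R^2)]$. By Hoeffding's inequality, $\phi$ is within $\exp(-\nu/(2\ell^2R^4))$ of $0$ on $[0,a]$ and of $1$ on $[b,R^2]$.

The series $x^{-1/2}=R^{-1}\sum_t\binom{2t}t4^{-t}(1-x/R^2)^t$ has nonnegative terms. A truncation to $\tilde O(1)$ terms is at least $0.9x^{-1/2}$ on $[1,R^2]$, and is $\tilde O(1)$ on $[0,R^2]$. Let $\psi$ be this truncation times $\phi$, and take $\nu=\tilde O(1)$ large enough. ∎

**Fact 5** (Heavy coordinates). *Let $2\le N=O(n)$ and $0<\epsilon\le1$. There is a random matrix $H$ with $\tilde O(\epsilon^{-2})$ rows, and a decoder running in time $\tilde O(\epsilon^{-2})$, with the following property. For fixed nonzero $u\in\mathbb R^N$, w.h.p. the decoder maps $Hu$ to a list containing every $j$ with $|u_j|\ge\epsilon\|u\|$.*

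*Proof.* Indices have $h=\lceil\log_2N\rceil$ bits. In one trial, keep each coordinate with probability $\epsilon^2/(16h)$ and give it a random sign. For each bit position and bit value, record the signed sum of the kept coordinates whose index matches.

Suppose a heavy coordinate $j$ is kept. By Chebyshev's inequality, with probability at least $1/2$ the other coordinates change each of the $2h$ sums by less than $|u_j|/2$. Comparing magnitudes then reveals every bit of $j$. Use $O(\ell h/\epsilon^2)$ trials. ∎

## 3 Warmup: adaptive random grids

Let $x_j$ be the rows of an accessible matrix, with positive weights $\omega_j$ of total at most $W$. For a cell $Q\subseteq\mathbb R^d$ with weight $\omega_Q$ and weighted mean $\bar x_Q$, define
$$M_Q=\sum_{x_j\in Q}\omega_j(x_j-\bar x_Q)^{\otimes2}=\frac1{2\omega_Q}\sum_{x_j,x_{j'}\in Q}\omega_j\omega_{j'}(x_j-x_{j'})^{\otimes2}.$$
The *scatter* of a partition of $\mathbb R^d$ is $\sum_QM_Q$. Refining the partition decreases the scatter in the Loewner order.

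> **Algorithm 1: $\mathsf{Grid}(\{x_j,\omega_j\},W,\tau)$**
>
> Set $w=\tau/\sqrt W$ and start with the single cell $\mathbb R^d$. For $t=0,\dots,2\ell^2$:
> 1. Let $M_t$ be the current scatter. Set $Y_0=I$, and $Y_t=M_t^\ell$ for $t\ge1$. Draw a sketch $G$.
> 2. For each nonzero column $v$ of $Y_tG$, draw $\zeta\in[0,w)$ uniformly. Split all cells according to the value of $\lfloor(\langle v/\|v\|,x\rangle+\zeta)/w\rfloor$.

The algorithm makes at most $T=(2\ell^2+1)q=O(\ell^3)$ cuts. We store only the cell of each $x_j$, so it is fast.

**Lemma 1.** *(a) W.h.p. the final scatter has norm at most $8\tau^2$.*

*(b) Fix, before the call, pairs of points $(y_i,y_i')$ and weights $\beta_i\ge0$ such that $\sum\beta_i\le W$ and $\sum\beta_i(y_i-y_i')^{\otimes2}\preceq s^2I$. The expected weight of the pairs that end in different cells is at most $(Ts/\tau)W$.*

*Proof.* (a) Apply Fact 1 to the vectors $Y_t(x_j-x_{j'})$ and to the rows of $Y_t$. If $x_j$ and $x_{j'}$ share a cell after round $t$, then
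$$\|Y_t(x_j-x_{j'})\|^2\le2\|G^\top Y_t(x_j-x_{j'})\|^2\le2w^2\|Y_tG\|_F^2\le4w^2\operatorname{Tr}Y_t^2 .$$
Hence $\operatorname{Tr}(Y_t^2M_{t+1})\le2\tau^2\operatorname{Tr}Y_t^2$.

Put $\Phi_t=\operatorname{Tr}M_t^{2\ell}$. Round $0$ gives $\Phi_1\le(2\tau^2d)^{2\ell}$. For $t\ge1$, Fact 2 gives $\operatorname{Tr}M_{t+1}^{2\ell+1}\le2\tau^2\Phi_t$. Splitting the eigenvalues at $4\tau^2$, we obtain
$$\Phi_{t+1}\le\tfrac12\Phi_t+d(4\tau^2)^{2\ell}.$$
Since $2d\le2^\ell$, the final potential is at most $3d(4\tau^2)^{2\ell}\le(8\tau^2)^{2\ell}$.

(b) Condition on the past and on the unit direction $v$ of a cut. The cut separates pair $i$ with probability at most $|\langle v,y_i-y_i'\rangle|/w$. By Cauchy–Schwarz it separates expected weight at most $s\sqrt W/w=sW/\tau$. Sum over the cuts. ∎

The algorithm need not know the pairs in (b). We will pair points with their unknown centers.

## 4 Fast denoising

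### 4.1 A preconditioner with $3k$ distinct rows

We first cover almost all rows by $O(k\ell)$ parts of small scatter. Each distinct row of the preconditioner will contribute to the final error, so we then merge these parts into $3k$ groups. Let $J=\Theta(\ell)$ be sufficiently large and $s=24\sqrt J\,T$.

> **Algorithm 2: $\mathsf{Precondition}$**
> 1. *Peel.* Set $V=[n]$. While $|V|>4m$, for at most $J$ rounds, run $\mathsf{Grid}$ on $A_V$ with unit weights, $W=|V|$ and $\tau=8T$. In each round, the rows in each of the $k$ most populous cells form a *part* and leave $V$. Discard the final $V$.
> 2. *Merge.* Part $u$ has size $n_u$, mean $\mu_u$ and *level* $\lfloor\log_2n_u\rfloor$. Initially no part is a *root*. For $h=\ell-1,\dots,0$, run $\mathsf{Grid}$ on the means of the roots and of the level-$h$ parts, with unit weights, $W=Jk$ and $\tau_h=100\ell JTs\,2^{(1-h)/2}$. For each cell whose set $L$ of level-$h$ parts is nonempty:
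>    - If $|L|>J$, make $L$ a new group with no root.
>    - Otherwise, add $L$ to the group of one root in the cell. If the cell has no root, first make a member of $L$ the root of a new group.
> 3. Keep the $3k$ largest groups. Let $U_1$ be their set of rows, and let $p_i$ be the mean of the group of row $i$.

**Lemma 2.** *$\mathsf{Precondition}$ is fast. With probability at least $0.98$, it discards $O(\ell m)$ rows and $\|(A-P)_{U_1}\|\le R$, where $R=\Theta(\ell^{10})$ and $R\ge45$.*

*Proof.* The routine makes $O(\ell)$ calls to $\mathsf{Grid}$ on accessible matrices, so it is fast.

*Peeling.* Apply Lemma 1(b) to the pairs $(a_i,c_i)$ for $i\in V\cap S$. With probability at least $1/2$, at most $|V|/4$ of them are separated. Fewer than $|V|/4$ rows of $V$ are outliers. In that case the cells containing centers hold half of $V$, and there are at most $k$ such cells. So w.h.p. the loop ends with $|V|\le4m$.

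There are at most $Jk$ parts, and their total scatter has norm at most $8J(8T)^2$. Let $u(i)$ be the part of row $i$. The matrix with rows $a_i-\mu_{u(i)}$ has norm at most $23\sqrt J\,T$. Hence the matrix with rows $\mu_{u(i)}-c_i$, over the retained inliers, has norm at most $s$.

*Number of groups.* Call a part *clean* if at least half of its rows are inliers. For the analysis, give each clean part the center of a uniformly random inlier in it, independently of the merging. Call the part *unlucky* if its mean and this center are separated by the grid of some level at or below its own.

At level $h$, consider the pairs $(\mu_u,c_i)$, where $u$ is clean of level at least $h$ and $i$ is an inlier of $u$. Give each pair the probability that $i$ is chosen as its weight. This weight is at most $2^{1-h}$. Lemma 1(b), with $s2^{(1-h)/2}$ in place of $s$, bounds the expected separated weight by $k/(100\ell)$. So with probability at least $0.99$, at most $k$ parts are unlucky.

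Two clean roots that are not unlucky have different centers. Otherwise they would share a cell at the lower of their two levels, and the rule for creating roots excludes this. Hence there are at most $2k$ clean roots. There are also at most $k$ groups with no root.

The parts that are not clean contain at most $2m$ rows in total. The group of a root $u$ has at most $J$ parts at each level up to that of $u$, so it has at most $4Jn_u$ rows. Thus the groups whose root is not clean have at most $8Jm$ rows, and Step 3 discards at most that many.

*Norm.* Consider a cell $Q$ at level $h$, with mean $\bar\mu$. Let $\tilde\mu=\bar\mu$ if $|L|>J$, and otherwise let $\tilde\mu$ be the mean of the chosen root. In the second case $|L|\le J$ and $(\tilde\mu-\bar\mu)^{\otimes2}\preceq M_Q$. In both cases,
$$\sum_{u\in L}n_u(\mu_u-\tilde\mu)^{\otimes2}\preceq2^{h+1}(2+2J)M_Q .$$
By Lemma 1(a), the sum over all cells and levels has norm $O(\sum_h2^hJ\tau_h^2)=O(\ell^{19})$.

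The vector $\tilde\mu$ is the same for all parts of a group. So on the retained rows, $A$ is within $s+O(\ell^{9.5})$ of a matrix that is constant on groups. Now apply (2). ∎

### 4.2 Removing large singular values via fast filtering

Let $B=(A-P)_{U_1}$. On the inliers, $B$ is the sum of $C-P$, of rank at most $4k$, and $A-C$, of norm at most $1$. The outliers may add many large singular values, which we now remove. Let $\theta_j=64(1+1/\ell)^j$.

> **Algorithm 3: $\mathsf{Filter}$**
>
> Set $U=U_1$. In phase $j=0,\dots,\ell-1$, take $\psi$ from Fact 4 with $a=\theta_{2j}$ and $b=\theta_{2j+1}$. Repeat the following $\Theta(\ell\log R)$ times:
> 1. With $M=B_U^\top B_U$, estimate the scores $\|\psi(M)b_i\|^2$ by a sketch.
> 2. Delete from $U$ the $m$ rows with the largest estimates (or all rows, if fewer remain).

**Lemma 3.** *Suppose $\|B\|\le R$. Then $\mathsf{Filter}$ is fast and deletes $\tilde O(m)$ rows. W.h.p. the final $B_U$ has at most $320k$ singular values above $22$.*

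*Proof.* Only the last claim needs proof. We show that at the start of phase $j$, at most $K=320k\,2^{\ell-j}$ eigenvalues of $M$ exceed $\theta_{2j}$. This is trivial for $j=0$. The case $j=\ell$ gives the lemma, as $\theta_{2\ell}\le64e^2<22^2$. Note that eigenvalues never increase. Fix a round of phase $j$, and suppose it changes $M$ to $M'$.

*Remaining score.* The matrix $B_{U\cap S}\psi(M)$ has norm at most $1$. It is within Frobenius distance $\|\psi(M)\|_F$ of a matrix of rank at most $4k$, and $\|\psi(M)\|_F^2\le K/64+1$. By Fact 3, the inliers have total score at most $5k+K/64$.

Deleting the $m$ largest estimates leaves no more estimated score than deleting the outliers would. The estimates are correct within a factor $2$, so
$$\operatorname{Tr}(\psi(M)^2M')\le20k+K/16 .$$

Work on the range of $M$, in an eigenbasis with eigenvalues $\lambda_t$. Put $N=M^{-1/2}M'M^{-1/2}$, so that $0\preceq N\preceq I$. Since $x\psi(x)^2\ge1/2$ for $x\ge b$,
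$$\sum_{\lambda_t\ge b}N_{tt}\le40k+K/8\le K/4.\tag{3}$$

*Potential.* Let $\Psi(M)=\sum_t\log\max(1,\lambda_t/b)$, and let $X$ be the positive part of $M/b-I$. The matrix $M'$ has the same spectrum as $N^{1/2}MN^{1/2}$, and $N^{1/2}MN^{1/2}\preceq b(I+N^{1/2}XN^{1/2})$. Hadamard's inequality and concavity of the logarithm give
$$\Psi(M')\le\log\det(I+X^{1/2}NX^{1/2})\le\sum_t\log(1+X_{tt}N_{tt})\le\Psi(M)-\sum_{\lambda_t>b}\Big(1-\frac b{\lambda_t}\Big)(1-N_{tt}).$$

If more than $K/2$ eigenvalues exceed $\theta_{2j+2}=(1+1/\ell)b$, then by (3) the potential drops by at least $K/(4\ell+4)$. It is nonnegative and starts the phase at most $K\log R^2$. So after $O(\ell\log R)$ rounds, at most $K/2$ eigenvalues exceed $\theta_{2j+2}$. ∎

### 4.3 The denoised matrix

Take $\phi$ from Fact 4 with $a=22^2$ and $b=44^2$. Define the accessible matrix
$$Z=P_U+B_U\,\phi(B_U^\top B_U).$$

**Lemma 4.** *If the conclusions of Lemmas 2 and 3 hold, then:*

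1. *$\|Z-A_U\|\le44$;*
2. *$\|Z-P_U\|\le R$ and $\|Z-P_U\|_F^2=O(kR^2)$;*
3. *$\|(Z-C)_{U\cap S}\|\le45$ and $\|(Z-C)_{U\cap S}\|_F^2=O(k)$.*

*Proof.* For $0\le x\le R$ we have $x(1-\phi(x^2))\le44$ and $x\phi(x^2)\le R$. With Assumption 1, this gives the three operator norm bounds.

The singular values of $B_U$ that are at most $22$ contribute a matrix of Frobenius norm at most $1$ to $Z$. Up to this error, $Z-P_U$ has rank at most $320k$ and $Z-C_U$ has rank at most $324k$. Apply Fact 3. ∎

## 5 Fast rounding to $k$ clusters

### 5.1 Reducing to a sparse graph

We build a graph on $U$. Fix a sketch $G$ and put $\hat z_i=\sqrt2G^\top z_i$. An edge $ij$ has length $\|\hat z_i-\hat z_j\|$, which w.h.p. lies between $\|z_i-z_j\|$ and $2\|z_i-z_j\|$. The shortest-path distance $\rho$ therefore dominates the distance between rows of $Z$.

The *scales* are $r=45\cdot2^{-j}$ for $0\le j\le\ell$. Set $\eta=\ell^{-3}$, $\tau=2TR^3/\eta$ and $\Lambda=c_0k$, where $c_0$ is a large constant.

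> **Algorithm 4: $\mathsf{BuildGraph}$**
>
> For each scale $r$:
> 1. *Backup edges.* Place $\Theta(\ell)$ independently shifted cubical lattices of side $8\sqrt q\,r$ on $\mathbb R^q$. In each cube, join the points $\hat z_i$ by a star.
> 2. *Sites.* A row with $\|z_i-p_i\|>r$ gets its own site, at $z_i$, with weight $1$. The other rows of each group share one site, at the group mean, with weight $r^{-2}$. Write $x_i$ for the site of row $i$. Each site picks one of its rows as representative and joins its other rows to it. Joining two sites will mean joining their representatives.
> 3. *Hubs.* Run $\mathsf{Grid}$ on the sites with $W=R^2\Lambda/r^2$ and $\tau$. Let $y_x$ be site $x$ minus the mean of its cell. In each cell, join every site to a *hub*, the site that minimizes a sketched estimate of $\|y_x\|$.
> 4. *Landmarks.* Make each site $x$ a landmark independently, with probability $\min(1,\omega_xr^2/\eta)$. Let $u_x$ have entry $\langle y_x,y_{x'}\rangle$ at each landmark $x'$, and zeros elsewhere. Join $x$ to the sites that Fact 5 lists for $u_x$, with $\epsilon=\eta/\tau$.

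By Lemma 4(2), the sites have total weight $O(kR^2/r^2)$, which is at most $W$.

The vectors $u_x$ are never formed. Let $Y$ have rows $y_x$, and let $D$ be the diagonal indicator matrix of the landmarks. The vectors $Hu_x$ are the columns of $HDYY^\top$, which costs one product with $Y^\top$ and one with $Y$ per row of $H$. So the algorithm is fast, and it creates $\tilde O(n)$ edges.

**Lemma 5.** *If the conclusions of Lemma 4 hold, then with probability at least $0.9$ some set $F^*$ of at most $k$ vertices has $\sum_{i\in U\cap S}\rho(i,F^*)^2=O(k)$.*

*Proof.* Divide $U\cap S$ into *clusters* of rows with a common center. Let $r_i$ be the least scale that is at least $\|z_i-c_i\|$. By Lemma 4(3) this scale exists, and $\sum_ir_i^2\le\Lambda$.

An *$r$-pair* is an ordered pair $(i,i')$ in one cluster $\Gamma$ with $r_{i'}\le r_i=r$. Give it mass $1/|\Gamma|$. It suffices to prove
$$\sum_r\ \sum_{r\text{-pairs}}\operatorname{mass}(i,i')\,\rho(i,i')^2=O(\Lambda).\tag{4}$$
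Indeed, picking a random row from each cluster gives a set whose expected cost is at most twice this sum. The $r$-pairs have total mass at most $\#\{i:r_i=r\}\le\Lambda/r^2$.

Fix $r$. Call an inlier *stray* if the grid separates $x_i$ from $c_i$. An $r$-pair can *fail* in three ways, and we bound the expected mass of each.

*(i) One of its rows is stray.* The matrix with rows $x_i-c_i$ has norm at most $45+R\le2R$. Each marginal of the mass has entries at most $1$ and total at most $W$. Applying Lemma 1(b) to both marginals gives the bound $2\eta\Lambda/r^2$.

*(ii) Row $i$ is not stray, but no non-stray row $j$ of its cluster with $r_j=r$ has a landmark as its site.* Condition on the grid, and let $t$ be the number of non-stray rows $j$ with $r_j=r$ in a given cluster. Sites at group means are always landmarks. So failure requires $r^2<\eta$, and requires that $t$ distinct sites, each sampled with probability $r^2/\eta$, are all missed. The expected mass is at most $t(1-r^2/\eta)^t\le\eta/r^2$ per cluster, and at most $\eta\Lambda/r^2$ in total.

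*(iii) One of its sites has $\|u_x\|>3r\tau\|y_x\|/\eta$.* For any grid satisfying Lemma 1(a),
$$\mathbb E\|u_x\|^2\le\frac{r^2}\eta\sum_{x'}\omega_{x'}\langle y_x,y_{x'}\rangle^2\le\frac{8r^2\tau^2}\eta\|y_x\|^2 .$$
By Markov's inequality the expected mass is at most $2\eta\Lambda/r^2$.

*Pairs that do not fail.* The sites $x=x_i$ and $x'=x_{i'}$, and some landmark $x^*$, lie in the cell of $c_i$ and within $2r$ of $c_i$. They are therefore within $4r$ of one another.

If $\|y_x\|\le8r$ or $\|y_{x'}\|\le8r$, then both sites are within $O(r)$ of the hub. Otherwise
$$\langle y_x,y_{x^*}\rangle\ge\|y_x\|^2-4r\|y_x\|\ge4r\|y_x\|\ge(\eta/\tau)\|u_x\| .$$
So w.h.p. $x$ is joined to $x^*$, and the same holds for $x'$. Every row is within $r$ of its site, so in both cases $\rho(i,i')=O(r)$. These pairs contribute $O(\sum_ir_i^2)=O(\Lambda)$ to (4).

*Pairs that fail.* Every $r$-pair has $\|\hat z_i-\hat z_{i'}\|_1\le4\sqrt q\,r$, so each lattice keeps it in one cube with probability at least $1/2$. Hence w.h.p. $\rho(i,i')\le16qr=O(\ell r)$. On the high-probability events above, the failing pairs of all $\ell+1$ scales contribute $O(\ell^3\eta\Lambda)=O(\Lambda)$ in expectation. Markov's inequality gives (4). ∎

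### 5.2 $k$-means on a sparse graph

We use the greedy algorithm of Mettu and Plaxton [MP03], in the simplified form of [DS24], with random-order distance updates as in [Tho05].

**Lemma 6.** *Consider a graph with at most $n$ vertices and $\tilde O(n)$ edges of nonnegative length. Suppose we are given $\Lambda>0$ such that $\sum_i\rho(i,F^*)^2\le\Lambda$ for some set $F^*$ of at most $k$ vertices. In expected time $\tilde O(n)$ we can find a set $F$ of at most $k$ vertices such that w.h.p. $\sum_i\rho(i,F)^2=O(\Lambda)$.*

*Proof.* *Algorithm.* Use the radii $r_0,2r_0,4r_0,\dots$, from $r_0=\sqrt{\Lambda/n}$ to the first one above $4\sqrt\Lambda$. For a ball $(x,r)$, let $\mathcal B(x,r)$ be its set of vertices and $V(x,r)=r^2|\mathcal B(x,r)|$. Cohen's algorithm [Coh97] estimates all ball sizes within any fixed factor, w.h.p., in time $\tilde O(n)$. Rounding gives *values* $v(x,r)\in[\frac14V(x,r),V(x,r)]$, each equal to $r_0^2$ times a power of two.

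For $r>r_0$, the *child* of $(x,r)$ is a ball $(y,r/2)$ of largest value subject to $\rho(x,y)\le4r$. Following children down to radius $r_0$ gives a *chain*. The center of its last ball is its *endpoint*, and lies within $8r$ of $x$.

A ball $(x,r)$ is *available* if $\rho(x,F)>1008r$. Start with $F=\emptyset$. While $|F|<k$ and some ball is available, choose a uniformly random available ball of largest value, and add the endpoint of its chain to $F$.

*Runtime.* Children are found by one multi-source shortest-path computation for each radius and value. We scan the $O(\ell)$ value classes in decreasing order, each in random order. We maintain $\rho(\cdot,F)$ by a Dijkstra search that scans only the vertices whose distance decreases.

Fix a vertex, and consider the available balls of the current class whose endpoint would decrease its distance. When its distance does decrease, the chosen ball is uniform in this set, so the set halves in expectation. The vertex is thus scanned $O(\ell)$ times per class in expectation.

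*Disjoint witnesses.* If no ball is available at the end, the cost is $O(nr_0^2)=O(\Lambda)$. Otherwise there are $k$ chains, with endpoints $f_1,\dots,f_k$. Let $v^*$ be the largest value still available. Every chain starts with a ball of value at least $v^*$.

The child of an available ball is available. So for $s<t$ and any ball $(x',r')$ of chain $t$,
$$r'\le\rho(f_s,f_t)/1000,\qquad\mathcal B(x',2r')\subseteq\mathcal B\big(f_t,\rho(f_s,f_t)/100\big).\tag{5}$$

Call a ball $(x,r)$ of chain $s$ *blocked* if $\mathcal B(x,2r)$ contains a point of $F^*$ or some $f_t$ with $t>s$. The *witness* $\mathcal W_s$ is the child of the last blocked ball, if this child exists. If no ball is blocked, it is the first ball of the chain.

Witnesses are disjoint. Let $\mathcal W_s=(x,r)$, $t>s$ and $\Delta=\rho(x,f_t)>2r$. We may assume $\Delta$ is finite. Then $\rho(f_s,f_t)\le5\Delta$, so by (5) $\mathcal W_t$ lies within $\Delta/20$ of $f_t$, while $\mathcal W_s$ lies within $\Delta/2$ of $x$.

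Each vertex of a witness of radius $r$ is farther than $r$ from $F^*$. Hence $\sum_sv(\mathcal W_s)\le\Lambda$.

*Two kinds of chain.* Call chain $s$ *free* if it has no blocked ball, or if its last blocked ball $(x,r)$ has some $f_t$ with $t>s$ within $3r$ of $x$. A free chain has a witness of value at least $v^*/4$. This is clear in the first case. In the second, $\rho(f_s,f_t)\le11r$, so by (5) the first ball $(x',r')$ of chain $t$ has $r'<r/2$ and $\rho(x,x')\le4r$. Then $(x',r/2)$ was a candidate for the child of $(x,r)$, and its value is at least $v^*/4$.

If chain $s$ is not free, its last blocked ball $(x,r)$ has a point $o(s)\in F^*$ within $2r$ of $x$. These points are distinct. Indeed, if $o(s)=o(t)=o$ with $s<t$, then (5) gives $\rho(f_t,o)\le(10r+\rho(f_t,o))/100$. This implies $\rho(x,f_t)\le3r$, so chain $s$ would be free.

*Cost.* For $o\in F^*$, let $r_o$ be the largest radius at which $(o,r_o)$ is available at the end, and let $V_o=V(o,r_o)$. Set both to zero if there is no such radius.

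Suppose $o=o(s)$ and $r_o>0$. Then $\rho(o,f_s)\le10r$ forces $r_o<r/2$. So $(o,r/2)$ was a candidate child, and $V_o\le4v(\mathcal W_s)$. The other points of $F^*$ have $V_o\le4v^*$, and those that are not of the form $o(s)$ can be matched to distinct free chains. Therefore $\sum_oV_o\le16\Lambda$.

In particular $r_o$ is not the largest radius, so $\rho(o,F)\le1008\max(2r_o,r_0)$. Let $o_i$ be the point of $F^*$ nearest to $i$. Either $i\in\mathcal B(o_i,r_{o_i})$ or $r_{o_i}<\rho(i,o_i)$, so $\sum_ir_{o_i}^2\le\sum_oV_o+\Lambda$. The triangle inequality completes the proof. ∎

### 5.3 Full algorithm

**Proposition 1.** *Under Assumption 1, a fast algorithm achieves the following with probability at least $1/2$. It discards $\tilde O(m)$ rows, and partitions the set $U'$ of remaining rows into at most $k$ parts with $\|(I-\Pi)A_{U'}\|_{(k)}=O(\sqrt k)$.*

*Proof.* Run Algorithms 2, 3 and 4. If $m>0$, join one vertex to all others by *shortcut* edges of length $\sqrt{k/m}$. The outliers then cost at most $4k$ in total. By Lemma 5, Lemma 6 applies with $\Lambda=O(k)$. We stop its algorithm after $100$ times the bound on its expected time.

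If $m>0$, discard the $O(m)$ rows with $\rho(i,F)\ge\sqrt{k/m}$. Assign every other row to its nearest point of $F$. The paths used contain no shortcut, so by (2) $\|(I-\Pi)Z_{U'}\|_F^2=O(k)$. By Lemma 4(1),
$$\|(I-\Pi)A_{U'}\|_{(k)}\le44\sqrt k+\|(I-\Pi)Z_{U'}\|_F=O(\sqrt k).$$
The failure probabilities sum to less than $1/2$. ∎

It remains to find the noise level and to boost the success probability. Let $\sigma^*$ be the minimum of $\|(A-C)_S\|$ over all $C\in\mathcal C_k$ and $|S|\ge n-m$.

**Theorem 3.** *Given $k$, $m$ and product access to any $A$, a fast algorithm discards $\tilde O(m)$ rows and partitions the remaining set $U$ into at most $k$ parts. With probability $1-\delta$, the matrix of means $\hat C=\Pi A_U$ satisfies*
$$\|A_U-\hat C\|_{(k)}=O(\sqrt k\,\sigma^*).$$

*Proof.* *Locating $\sigma^*$.* Compute $Ag$ for a standard Gaussian vector $g$. W.h.p. this preserves all distances between rows within a factor $\kappa=2^{O(\ell)}$. Sort the entries. Call $\Delta\ge0$ *feasible* if, after breaking the list at all gaps larger than $\Delta$, the $k$ largest pieces hold at least $n-m$ rows. Binary search over zero and the gaps finds the least feasible $\Delta$.

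Its pieces show that $\sigma^*\le n^{3/2}\kappa\Delta$. The value $2\kappa\sigma^*$ breaks no optimal cluster, so $\Delta\le2\kappa\sigma^*$. If $\Delta=0$, return the $k$ largest pieces. Otherwise we obtain $O(\ell)$ guesses $\sigma$, one of which lies in $[\sigma^*,2\sigma^*]$.

*Candidates.* Run Proposition 1 on $A/\sigma$, $O(\ell)$ times for each guess. Abort any run that exceeds its bounds on time, products or discarded rows. If every run aborts, return a single part.

Let $U$ be the set of rows kept by all completed runs, and restrict each partition to $U$. By (2), w.h.p. some candidate $\Pi_1$ has a residual $E=(I-\Pi_1)A_U$ with $\|E\|_{(k)}=O(\sqrt k\sigma^*)$.

*Selection.* Draw a sketch $G$ and return the candidate $\Pi$ that minimizes $\|(I-\Pi)A_UG\|_F$. Its residual is $E+D$, where $D=(\Pi_1-\Pi)A_U$ has rank at most $2k$. Minimality gives $\|DG\|_F^2\le2|\operatorname{Tr}(G^\top E^\top DG)|$.

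For every candidate, apply Fact 1 to the rows of $D$ and to the singular vectors of $E^\top D$. Writing $\|\cdot\|_*$ for the nuclear norm, we get
$$\tfrac12\|D\|_F^2\le4\|E^\top D\|_*\le4\sqrt2\,\|E\|_{(k)}\|D\|_F .$$
The last step projects $E$ onto the column space of $D$. Hence $\|E+D\|_{(k)}\le13\|E\|_{(k)}$. ∎

*Proof of Theorems 1 and 2.* Fix any $C\in\mathcal C_k$ and $|S|\ge n-m$. The matrix $(\hat C-C)_{U\cap S}$ has rank at most $2k$, so
$$\|(\hat C-C)_{U\cap S}\|_F\le\sqrt2\Big(\|A_U-\hat C\|_{(k)}+\sqrt k\,\|(A-C)_S\|\Big)=O(\sqrt k)\,\|(A-C)_S\| .$$
When $m=0$, no row is discarded. ∎

## 6 Clustering mixture models and block models

We first turn the matrix bound into a bound on labels.

**Lemma 7.** *Suppose $C$ has exactly $k$ distinct rows, pairwise at least $\Delta$ apart, whose multiplicities are within a factor $\beta$ of each other. Suppose $\|(A-C)_S\|\le\sigma$ for some $|S|\ge n-m$. When the conclusion of Theorem 2 holds, all but $O(\beta k\sigma^2/\Delta^2)+\tilde O(\beta m)$ rows are labeled correctly, up to a permutation of the labels.*

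*Proof.* Call row $i$ *good* if $i\in U\cap S$ and $\|\hat c_i-c_i\|<\Delta/2$. The number of other rows is $N=O(k\sigma^2/\Delta^2)+\tilde O(m)$. No part contains good rows from two clusters.

Match each cluster that has a good row to one part containing such a row. If $t$ clusters have no good row, at most $t$ parts are unmatched. Those clusters contain at most $N$ rows, so the unmatched parts contain at most $\beta N$ good rows. ∎

### 6.1 Bounded-covariance mixtures

**Corollary 1.** *There is an absolute constant $c$ for which the following holds. Draw $n\ge c(d+k)\ell^c$ samples from a uniform mixture of $k$ distributions with covariances at most $\sigma^2I$ and means pairwise at least $c\sigma\sqrt k$ apart. Let an adversary inspect the samples and replace up to $n/(c\ell^c)$ of them. Then in time $\tilde O(nd)$, without knowing $\sigma$, we can label 99% of the samples correctly with probability $1-2\delta$.*

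*Proof.* Choose $\epsilon=1/\tilde O(1)$ so that, for $m=\lceil3\epsilon n\rceil$ and $\beta=2$, the second term in Lemma 7 is at most $n/200$. Take $c$ large enough that the adversary replaces at most $\epsilon n$ samples.

Let $e_i$ be the original sample $i$ minus its component mean. Let $S$ consist of the uncorrupted samples with $\|e_i\|^2\le\sigma^2d/\epsilon$. By the Markov and Chernoff bounds, w.h.p. $|S|\ge n-m$ and the component sizes are within a factor $2$.

The independent matrices $e_i^{\otimes2}\,\mathbf 1[\|e_i\|^2\le\sigma^2d/\epsilon]$ have means at most $\sigma^2I$. By the matrix Chernoff bound [Tro12], their sum has norm at most $2n\sigma^2$, except with probability $de^{-\epsilon n/(3d)}$. So the first term in Lemma 7 is $O(n/c^2)$, which is at most $n/200$ for large $c$. ∎

### 6.2 Stochastic block models

**Corollary 2.** *Consider a graph on $n$ vertices with $k$ communities, whose sizes are within a factor $\beta$ of each other. Each edge $ij$ appears independently with probability $C_{ij}$, where $C_{ij}$ depends only on the communities of $i$ and $j$. Suppose the row sums of $C$ are at most $D$, where $D\ge\log n$, and rows from different communities are at least $\Delta$ apart.*

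*Then in time nearly linear in the size of the graph, we can label all but $O(\beta kD/\Delta^2)$ vertices correctly, with probability $1-\delta-1/n$.*

*Proof.* With probability $1-1/n$, the adjacency matrix satisfies $\|A-\mathbb EA\|=O(\sqrt D+\sqrt{\log n})$ [BvH16]. The matrix $C-\mathbb EA$ is diagonal and has norm at most $1$. Apply Lemma 7 with $m=0$. ∎

For equal communities with edge probabilities $p$ inside and $p'$ across, the error fraction is $O\big(D/(n(p-p')/k)^2\big)$. So when the expected degree is at least $\log n$, 99% recovery holds within a constant factor of the Kesten–Stigum bound, for every $k$.
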